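# Nearly Tight Approximation for Restricted Biclique Cover Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** An $(f,k)$-biclique cover of a bipartite graph is a set of at most $k$ bicliques that covers every edge and uses each node at most $f$ times. Epasto and Upfal showed that if a $(2,k)$-biclique cover exists, then a cover with about $2.83k$ bicliques can be found in polynomial time. We lower this bound to $2k$, and we obtain a constant ratio for every fixed $f$: if an $(f,k)$-biclique cover exists, a deterministic polynomial time algorithm finds a cover with $O(f\log f)\,k$ bicliques. As in the earlier work, the output may use a node more than $f$ times. The ratio is optimal up to a factor $O(\log f)$ unless $P=NP$. Indeed, for every sufficiently large $f$ it is NP-hard to distinguish graphs with an $(f,k)$-biclique cover from graphs in which every cover has $\Omega(f)\,k$ bicliques. Finally, for fixed $f$, on graphs that have an $(f,k)$-biclique cover for some $k$, the unrestricted minimum biclique cover can be approximated within a factor $O(f^2)$.

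**Keywords:** biclique cover; approximation algorithms; hardness of approximation; sunflowers

## 1. Introduction

We determine, up to a logarithmic factor, how well a biclique cover can be approximated when the graph has a small cover in which every node lies in few bicliques.

A *biclique* of a bipartite graph $G=(L,R,E)$ is a pair $(X,Y)$ of non-empty sets $X\subseteq L$ and $Y\subseteq R$ with $X\times Y\subseteq E$. A *biclique cover* is a family of bicliques whose edges together form $E$. We write $bc(G)$ for the least size of a cover, and $V=L\cup R$.

Computing $bc(G)$ is NP-hard [2], and so is approximating it within $|V|^{1-\epsilon}$ [3]. The problem is fixed-parameter tractable in the size of the cover [4], but under the Exponential Time Hypothesis the dependence on this parameter is doubly exponential [5]. Fishburn and Hammer [6] studied the *local* version, which minimizes the largest number of bicliques at a node. Goetze and Schwebler [7] recently proved that version NP-hard.

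Epasto and Upfal [1] combined the two measures, asking for at most $k$ bicliques with at most $f$ at each node. They proved that this problem is NP-complete for $f\ge5$. For yes-instances with $f=2$ they found a cover with $H(9)k\approx2.83k$ bicliques, where $H(i)$ is the $i$-th harmonic number. They also covered a $1-1/e$ fraction of the edges with $k$ bicliques.

Their bound $H(9)$ comes from a reduction to set cover with sets of size at most nine. Substituting the set cover algorithm of Fürer and Yu [8] would give a ratio of about $2.24$. We know of no earlier constant ratio for any $f\ge3$. The question of inapproximability for general $f$ was left open in [1].

### Motivation

In serology [9] and in the study of reproductive incompatibility [10], a biclique represents a hidden factor shared by a group of individuals. It is argued in [1] that the total number of factors grows with the sample, while each individual carries only a few. That argument suggests a bounded $f$, but gives no special role to $f=2$. Our results show that any constant bound permits a constant approximation ratio, and that the ratio must grow with the bound.

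## 2. Overview of New Results

An *$(f,k)$-cover* is a biclique cover with at most $k$ members in which every node belongs to at most $f$ members. A graph is *$f$-local* if it has an $(f,k)$-cover for some $k$.

**Problem 1** (approximate $(f,k)$-biclique cover [1]). *Given a bipartite graph that has an $(f,k)$-cover, find a biclique cover with at most $\rho k$ members, for $\rho$ as small as possible.*

The promised cover is not part of the input, and the output need not respect the bound $f$. The two kinds of result below give upper and lower bounds on $\rho$.

### 2.1. Algorithms

**Results 1.** *For $f=2$ we achieve $\rho=2$ in time $O(|V|^5)$ (Theorem 1). For every fixed $f\ge2$ we achieve $\rho=2+12f\ln(2f)$ in polynomial time, and we extend the $1-1/e$ coverage guarantee of [1] to this setting (Theorem 2). For fixed $f$, we also approximate $bc(G)$ within $O(f^2)$ on $f$-local graphs (Theorem 3).*

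The algorithm for $f=2$ shares its kernelization and its treatment of large bicliques with [1]. It replaces the set cover step by a minimum vertex cover, which requires first dealing with the $3\times3$ bicliques.

The general algorithm rounds a linear program that bounds the load on each node. Its exponent grows rapidly with $f$, so it is of theoretical interest only.

### 2.2. Hardness

**Results 2.** *There is an absolute constant $c>0$ such that, for every sufficiently large $f$, achieving $\rho\le cf$ is NP-hard (Theorem 4).*

Thus, unless $P=NP$, the best ratio for Problem 1 lies between $\Omega(f)$ and $O(f\log f)$.

## 3. Approximation Algorithms for $(f,k)$-Biclique Cover

### 3.1. Factors and Kernelization

For the analysis we fix a cover in which every node lies in at most $f$ bicliques. We index its members by *factors*, and write $T_a=(L_a,R_a)$ for the biclique of factor $a$. Let $F(u)$ be the set of factors *carried* by node $u$. We pad these sets with dummy factors, each carried by a single node, so that $|F(u)|=f$. Nodes on opposite sides are adjacent iff they carry a common factor. The neighborhood of $u$ is $N(u)$.

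To *reduce* a graph, we delete isolated nodes and keep one node from each class of nodes with equal neighborhoods [4]. A cover of the reduced graph extends to a cover of the original graph of the same size: put each deleted node into the bicliques that contain its representative. An $(f,k)$-cover restricts to an $(f,k)$-cover of any induced subgraph. In a reduced graph, distinct nodes on the same side have distinct sets $F(u)$.

### 3.2. Results for the $(2,k)$-Biclique Cover

**Theorem 1.** *There is a deterministic $O(|V|^5)$ time algorithm that, given a bipartite graph with a $(2,k)$-cover, outputs a biclique cover with at most $2k$ members.*

#### Main Ideas

Call $u\in L_a$ *live for $a$* if it is incident with an edge of $T_a$ that is not yet covered. Define

$$\psi_a=\min\{2,\ \text{number of nodes live for } a\},\qquad \psi=\sum_a\psi_a .$$

Initially $\psi\le2k$. Covering edges and deleting nodes never increase $\psi$. We pay for each output biclique with one unit of $\psi$.

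Two stars suffice for any $T_a$ that has a side of size at most two, and large factors can be recognized. The difficulty is that a $3\times3$ biclique may or may not be a factor. We avoid deciding this. Instead, we find two of its left nodes that certainly share a factor.

We use the following terms. All of them refer to the graph only.

- A maximal biclique is *large* if both sides have at least three nodes and one side has at least four.
- A *candidate* is a maximal biclique $(X,Y)$ with $|X|=|Y|=3$ in which any two nodes on the same side have at most four common neighbors.
- For a pair $P\subseteq X$ in a candidate, $Y_P\supseteq Y$ is the set of common neighbors of $P$, and $B(P)=(P,Y_P)$.
- The pair $P$ is *certified* if $|Y_P|=4$ and some left node has exactly one neighbor in $Y_P$.
- A candidate is *closed* if all three pairs $P\subseteq X$ have $|Y_P|=4$ and none is certified.

**Algorithm 1** TwoLocalCover$(G)$

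1. Reduce $G$. While $G$ has a closed candidate $(X,Y)$, let $Z=\bigcup_{v\in Y}N(v)$, output the star $(\{z\},N(z))$ for each $z\in Z$, delete $Z$, and reduce again.
2. Output all large bicliques.
3. For each candidate $(X,Y)$ in turn, if its uncovered edges contain a perfect matching:
   - (a) if some pair $P_0\subseteq X$ has $Y_{P_0}=Y$, output $B(P)$ for the other two pairs $P\subseteq X$;
   - (b) otherwise, output $B(P)$ for one certified pair $P\subseteq X$.
4. Compute a minimum vertex cover of the uncovered edges, and output the stars at its nodes. Undo the reductions in reverse order.

Steps 2–4 do not change the graph until the reductions are undone. Since Step 1 leaves no closed candidate, Step 3(b) is well defined.

#### Bicliques with Both Sides of Size at Least Three

In a reduced graph we write $ab$ for the node, on a given side, that carries $a$ and $b$.

**Lemma 1.** *Let $(X,Y)$ be a biclique of a reduced graph with $|X|,|Y|\ge3$. Then one of the following holds, with $a,b,c,d$ distinct:*

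- *(factor type) all its nodes carry a common factor;*
- *(triangle type) $X=\{ab,bc,ac\}$ and $Y=\{ab,bc,ac\}$;*
- *(path type) $X=\{ab,bc,cd\}$ and $Y=\{ac,bc,bd\}$.*

**Proof.** Suppose three nodes on one side carry $a$. A pair of factors that meets all three must contain $a$. Hence every node on the other side carries $a$, and by the same argument so does every node on the first side.

Otherwise, view three nodes of $X$ as edges of a graph on the factors. They form a triangle, a path with three edges, a path with two edges plus a disjoint edge, or a matching. The number of pairs that meet all three edges is respectively $3,3,2,0$. So one of the first two cases occurs, and $Y$ is as stated. In both cases, the only pairs that meet all members of $Y$ are the three chosen nodes of $X$. □

It follows that the large bicliques are exactly the $T_a$ with both sides of size at least three and one of size at least four. It also follows that every $3\times3$ factor $T_a$ is maximal. Such a factor is a candidate, because the only possible common neighbor of $ap$ and $aq$ outside $T_a$ is $pq$.

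**Lemma 2.** *The two nodes of a certified pair share a factor.*

**Proof.** If $P=\{ab,cd\}$ has no shared factor and $|Y_P|=4$, then $Y_P=\{ac,ad,bc,bd\}$. Each of $a,b,c,d$ is carried by two of these nodes. Hence no left node has exactly one neighbor among them. □

#### Step 1: Closed Candidates

**Lemma 3.** *Each iteration of Step 1 lowers $\psi$ by at least $|Z|$.*

**Proof.** For each pair $P\subseteq X$, let $v_P$ be the node of $Y_P\setminus Y$. No pair is certified, so:

- a left node outside $Z$ is adjacent to no $v_P$;
- a left node with exactly one neighbor in $Y$ is adjacent to all three $v_P$.

Thus every factor $a$ carried by a node of $Y$, or by some $v_P$, has $L_a\subseteq Z$. Deleting $Z$ takes its potential from $\min\{2,|L_a|\}$ to zero. Also, by the definition of a candidate, at most three nodes of $Z\setminus X$ have two or more neighbors in $Y$. We consider the three types in Lemma 1.

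*Factor type.* By maximality $(X,Y)=T_a$. Write $X=\{ap,aq,ar\}$ and $Y=\{ap',aq',ar'\}$. The nodes $v_P$ are $pq,pr,qr$. Each node of $Z\setminus X$ is a pair inside $\{p',q',r'\}$ if it has two neighbors in $Y$, and a pair inside $\{p,q,r\}$ if it has one. So $j=|Z|-3$ is at most six, and these $j$ distinct pairs involve at least $j-2$ factors.

The nodes of $X$ account for two units of potential at $a$, and one unit at each of $p,q,r$. Every factor involved in the $j$ pairs contributes one further unit. The total is at least $5+(j-2)=|Z|$.

*Triangle type.* No left node has exactly one neighbor in $Y$, so $|Z|\le6$. Each of $a,b,c$ contributes two units.

*Path type.* The nodes of $X$ account for two units at each of $b,c$ and one unit at each of $a,d$. These six units pay for $X$ and for the nodes with at least two neighbors in $Y$.

Any other node of $Z$ carries $a$ or $d$, and carries neither $b$ nor $c$. Suppose it carries $a$. It is adjacent to $v_{\{bc,cd\}}$, which has the form $cy$ with $y\notin\{a,b\}$. So the node is $ay$. There is therefore at most one such node, and it contributes a second unit at $a$. The same argument applies to $d$. □

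#### Step 3: The Remaining Candidates

**Lemma 4.** *Whenever Step 3 outputs one or two bicliques, $\psi$ drops by at least that number.*

**Proof.** We first show that if a pair $P\subseteq X$ shares a factor $b$, then covering $B(P)$ lowers $\psi_b$.

In each of the three types, two nodes of $Y$ also carry $b$. Moreover $|L_b|\le3$. This is clear for the factor type. For the other types, those two nodes of $Y$ have at most four common neighbors, one of which is the node of $X\setminus P$, and this node is not in $L_b$.

Every perfect matching of a $3\times3$ biclique meets each of its $2\times2$ sub-bicliques. Hence some node of $P$ is live for $b$. Since $B(P)$ contains $P\times R_b$, covering it reduces the number of nodes live for $b$ and leaves at most one. So $\psi_b$ drops.

Together with Lemma 2, this settles case (b).

In case (a), the two output bicliques cover $X\times Y$, so all three bicliques $B(P)$ become covered. If $(X,Y)=T_a$, then $\psi_a$ drops from two to zero. In the triangle and path types, two pairs in $X$ share two different factors, and both potentials drop. □

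**Proof of Theorem 1.** Step 1 is paid for by Lemma 3, and Step 3 by Lemma 4. Each biclique output in Step 2 is a factor whose potential goes from two to zero.

For Step 4, we claim that the uncovered edges of each $T_a$ have a vertex cover of size at most $\psi_a$. If at most two nodes are live for $a$, take these nodes. Otherwise $\psi_a=2$ and $|L_a|\ge3$. If $|R_a|\le2$, take $R_a$. In the remaining case $T_a$ is a $3\times3$ candidate, since large factors are already covered. After Step 3 its uncovered edges contain no perfect matching, so König's theorem gives a vertex cover of size at most two.

The union of these vertex covers has size at most $\psi$. Hence the algorithm outputs at most $2k$ bicliques in total, and they cover all edges.

The candidates can be listed and tested in time $O(|V|^4)$ by scanning triples of left nodes, and Step 1 has at most $|V|$ iterations. Every large biclique is determined by any three of its left nodes. Step 4 is a bipartite matching computation. The total time is $O(|V|^5)$. □

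### 3.3. Results for Every Fixed $f$

**Theorem 2.** *For each $f\ge2$ there is a deterministic algorithm with running time $|V|^{f^{O(f)}}$ that, given $k$ and a bipartite graph with an $(f,k)$-cover, outputs:*

1. *a biclique cover with at most $(2+12f\ln(2f))\,k$ members; and*
2. *at most $k$ bicliques that cover at least $(1-1/e)|E|$ edges.*

We prove a slightly more general statement, which is also used in Section 3.4.

**Proposition 1.** *Fix integers $\lambda\ge f\ge2$. Given an $f$-local graph with a $(\lambda,k)$-cover, one can find in deterministic polynomial time a biclique cover with at most $(2+4f\ln(8f^2\lambda))\,k$ members. The algorithm does not need $k$.*

Factors always refer to a cover that witnesses $f$-locality. We use two classical results.

- **Set pairs** (Bollobás [11]). Let $A_i,B_i$, for $i\in I$, be sets of size at most $f$ such that $A_i\cap B_j=\emptyset$ iff $i=j$. Then $|I|\le\binom{2f}{f}\le4^f$.
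- **Sunflowers** (Erdős and Rado [12]). Any family of more than $f!\,s^f$ distinct sets of size $f$ contains $s+1$ sets whose pairwise intersections all equal one set. These sets form a *sunflower*, and the common intersection is its *core*.

#### Main Ideas

Ordinary rounding of a fractional cover loses a logarithm of the number of edges in a biclique. We show that if the fractional cover has bounded load on each node, then every biclique is a union of boundedly many *pieces*, each contained in bicliques of total weight at least $1/2$. We then lose only a logarithm of the number of pieces.

Replacing a sunflower by its core is a familiar device from Razborov's work [13]. The harmonic potential used for rounding is the Rosenthal potential, applied to set cover by Gupta, Lee and Li [14].

Throughout, $G$ is reduced, $\mathcal M$ is its set of maximal bicliques, and

$$s=4f\lambda,\qquad q=(2fs)^f .$$

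#### Step 1: The Linear Program

**Lemma 5.** *The maximal bicliques of any $f$-local graph can be listed in time $|V|^{O(4^f)}$.*

**Proof.** Let $(X,Y)$ be maximal. Let $X'\subseteq X$ be minimal such that the right nodes adjacent to all of $X'$ are exactly $Y$. For each $u\in X'$, some right node $v_u$ is adjacent to all of $X'\setminus\{u\}$ but not to $u$. The set pairs theorem, applied to $(F(u),F(v_u))$, gives $|X'|\le4^f$. It suffices to try all such sets $X'$. □

For each $M\in\mathcal M$, introduce non-negative variables $x_M$, $y_{M,u}$ for the nodes $u$ of $M$, and $z_{M,uv}$ for the edges $uv$ of $M$. Variables not introduced are taken to be zero. Minimize $\sum_Mx_M$ subject to

$$
\begin{aligned}
&z_{M,uv}\le \min\{y_{M,u},y_{M,v}\},\qquad y_{M,u}\le x_M,\\
&\sum_M z_{M,uv}\ge1\quad(uv\in E),\qquad \sum_M y_{M,u}\le\lambda\quad(u\in V).
\end{aligned}
\tag{1}
$$

The optimum is at most $k$. To see this, assign each member of the $(\lambda,k)$-cover to a maximal biclique containing it. Let $x_M$ count the members assigned to $M$, and let $y_{M,u}$ and $z_{M,uv}$ count those among them that contain $u$ and $uv$.

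Fix an optimal solution of (1).

#### Step 2: Dividing Bicliques into Pieces

A *seed* is a set $S$ of either one or $s$ nodes on the same side. Its *cell* $[S]$ consists of the nodes on that side that belong to every $M\in\mathcal M$ containing more than $(f/s)|S|$ nodes of $S$. Cells are defined without reference to the factors, so the algorithm can compute them. Note that $u\in[\{u\}]$.

**Lemma 6.** *Every set $X$ of nodes on one side is contained in the union of at most $q$ cells whose seeds lie in $X$.*

**Proof.** Choose a maximal set $U\subseteq X$ such that the sets $F(u)$, $u\in U$, contain no sunflower with $s+1$ members. Then $|U|\le f!\,s^f$. Cover $U$ by the cells of its single nodes.

Each $u\in X\setminus U$ forms a sunflower with some $s$ nodes $S\subseteq U$. Its core $C$ lies in $F(u)$ and is a proper subset of $F(w)$ for every $w\in S$.

We claim that $[S]$ contains every node $u'$ on this side with $C\subseteq F(u')$. Let $M\in\mathcal M$ contain at least $f+1$ nodes of $S$, and let $v$ be a node on the opposite side of $M$. The set $F(v)$ has size $f$ and meets $f+1$ sets that are pairwise disjoint outside $C$. Hence it meets $C$, and $v$ is adjacent to $u'$. This holds for all such $v$, so maximality puts $u'$ in $M$.

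One seed for each core therefore suffices to cover $X\setminus U$. There are at most $(2^f-1)|U|$ cores. In total we use at most $2^ff!\,s^f\le q$ cells. □

**Lemma 7.** *Let $S\subseteq L$ and $S'\subseteq R$ be seeds with $S\times S'\subseteq E$. The bicliques $M\in\mathcal M$ that contain both $[S]$ and $[S']$ have total weight $\sum x_M\ge1/2$.*

**Proof.** Let $\bar z_M$ be the average of $z_{M,uv}$ over $(u,v)\in S\times S'$. By (1), we have $\sum_M\bar z_M\ge1$ and $\bar z_M\le x_M$.

If $M$ does not contain $[S]$, it contains at most an $f/s$ fraction of $S$. Therefore

$$\bar z_M\le\frac fs\cdot\frac1{|S'|}\sum_{v\in S'}y_{M,v}.$$

By the load constraints, all such $M$ together contribute at most $f\lambda/s=1/4$ to $\sum_M\bar z_M$. The same holds for those that do not contain $[S']$. The remaining bicliques contribute at least $1/2$. □

For each $M=(X,Y)\in\mathcal M$, find covers of $X$ and of $Y$ as in Lemma 6 by exhaustive search. The *pieces* of $M$ are the sets

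$$([S]\cap X)\times([S']\cap Y),$$

where $S$ and $S'$ range over the chosen seeds. There are at most $q^2$ pieces, and their union is $X\times Y$. By Lemma 7, each piece is contained in maximal bicliques of total weight at least $1/2$.

#### Step 3: Rounding

Let $n_M$ be the number of pieces of $M$ that contain an uncovered edge. With $H(0)=0$, define

$$\Psi=\sum_{M\in\mathcal M}x_M\,H(n_M).$$

**Algorithm 2** LocalCover$(G,f,\lambda)$

1. Reduce $G$, list $\mathcal M$, and solve (1).
2. Compute the pieces of every $M\in\mathcal M$.
3. While some edge is uncovered, output a member of $\mathcal M$ that lowers $\Psi$ the most. Then undo the reduction.

**Lemma 8.** *Each iteration of Step 3 lowers $\Psi$ by at least $1/2$.*

**Proof.** Let $\mathcal A=\{M:n_M>0\}$. An uncovered edge lies only in members of $\mathcal A$, so $\sum_{M\in\mathcal A}x_M\ge1$.

Let $\Delta(M')$ be the decrease in $\Psi$ caused by choosing $M'$. It is zero for $M'\notin\mathcal A$. If $M'$ contains $j$ of the $n_M$ unfinished pieces of $M$, then $H(n_M)$ drops by at least $j/n_M$. Applying Lemma 7 to each unfinished piece gives

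$$\sum_{M'\in\mathcal A}x_{M'}\Delta(M')\ \ge\ \sum_{M\in\mathcal A}\frac{x_M}{n_M}\cdot\frac{n_M}{2}\ =\ \frac12\sum_{M\in\mathcal A}x_M .$$

Hence some $M'$ has $\Delta(M')\ge1/2$. □

**Proof of Proposition 1.** Initially $\Psi\le kH(q^2)$, and $\Psi$ is never negative. By Lemma 8, the number of output bicliques is at most

$$2kH(q^2)\le2k(1+2\ln q)=\bigl(2+4f\ln(8f^2\lambda)\bigr)k .$$

The exhaustive search takes time $|V|^{O(sq)}$, and this bound also covers the other steps. □

**Proof of Theorem 2.** For the first part, take $\lambda=f$ in Proposition 1. Then $sq=f^{O(f)}$.

For the second part, list the maximal bicliques of the original graph by Lemma 5. At most $k$ of them cover $E$. Therefore, as in [1], $k$ greedy choices cover at least $(1-1/e)|E|$ edges. □

### 3.4. Approximating the Unrestricted Optimum

The parameter $k$ in Theorem 2 may exceed $bc(G)$. We now compare with $bc(G)$ itself.

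**Theorem 3.** *For every fixed $f\ge2$, there is a deterministic polynomial time algorithm that finds a cover of any $f$-local graph $G$ with $O(f^2)\,bc(G)$ bicliques. The implied constant is absolute.*

We show that a nearly optimal cover has bounded load. The first part of the argument is a variant of the standard use of set pairs to find small kernels of intersecting families (see Tuza [15]).

**Lemma 9.** *An $f$-local graph $G$ has a $(2f^24^f,\ 2\,bc(G))$-cover.*

**Proof.** Put $\kappa=2f4^f$. For a biclique $B$, let $K(B)$ be a minimal set of factors such that the ends of every edge of $B$ share a factor in $K(B)$. We claim that $|K(B)|\le\kappa$.

Write $K=K(B)$. For each $a\in K$, choose an edge $u_av_a$ of $B$ whose ends share no factor of $K$ other than $a$. Join distinct $a,b\in K$ if $a\in F(v_b)$ or $b\in F(v_a)$. Any $j$ factors span at most $(f-1)j$ joined pairs, so this graph is $(2f-1)$-colorable.

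Let $I$ be a color class. For $a\in I$, set $A_a=(F(u_a)\cap K)\setminus\{a\}$ and $B_a=F(v_a)$. These two sets are disjoint. For distinct $a,b\in I$, the ends of the edge $u_av_b$ share a factor of $K$. That factor is not $a$, so $A_a\cap B_b\ne\emptyset$. Thus $|I|\le4^f$, which proves the claim.

Now take an optimal cover. Call a factor *frequent* if it lies in $K(B)$ for more than $\kappa$ members $B$ of this cover. There are at most $bc(G)$ frequent factors.

Form a new family as follows. Include $T_a$ for every frequent $a$. In each member $B$ of the optimal cover, keep only the nodes that carry a non-frequent factor of $K(B)$, and discard $B$ if a side becomes empty.

An edge of $B$ has a shared factor $a\in K(B)$. It is covered by $T_a$ if $a$ is frequent, and by what remains of $B$ otherwise. Each factor of a node places that node in at most $\kappa$ members of the new family. We obtain an $(f\kappa,\,2\,bc(G))$-cover. □

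**Proof of Theorem 3.** Apply Proposition 1 with $\lambda=2f^24^f$ and $k=2\,bc(G)$. The ratio is $4+8f\ln(16f^44^f)=O(f^2)$. □

## 4. Hardness of Approximation

**Theorem 4.** *There are absolute constants $c>0$ and $f_0$ such that, for every $f\ge f_0$, the following is NP-hard. Given an $f$-local bipartite graph $G$ and an integer $k$, distinguish between:*

- ***Yes-instance:*** *$G$ has an $(f,k)$-cover.*
- ***No-instance:*** *$bc(G)>cfk$.*

#### Main Ideas

We first construct a clique partition problem with gap $\Omega(t)$ whose adjacency relation is a union of rectangles, with $O(t)$ rectangles at each element. We then turn it into a biclique cover problem.

The first step uses Hadamard codes over repeated linear equations, as in Khot [16]. A clique acts as a two-coloring of a code, and $t$ cliques act as a coloring with $2^t$ colors. This view comes from arc colorings of digraphs [17] and from covering complexity [18].

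The second step follows Orlin [2] in representing elements by diagonal edges. As in [3,19], we take many copies to make the auxiliary bicliques negligible. Here we index the copies by the points of an affine plane. This keeps the load small and prevents a biclique from serving two copies.

### 4.1. Affine Games

An *affine game* of dimension $m$ is a simple bipartite graph $(W,\mathcal E)$ with a non-empty affine subspace $P_e\subseteq\mathbb F_2^m\times\mathbb F_2^m$ for each edge $e$. A labeling $(\sigma_w)_{w\in W}$ by points of $\mathbb F_2^m$ *satisfies* $e=ww'$ if $(\sigma_w,\sigma_{w'})\in P_e$. We always write the left end of an edge first. The *value* of the game is the largest fraction of edges satisfied by a labeling.

The next lemma is a standard consequence of two theorems.

- **Håstad [20].** For every sufficiently small $\epsilon>0$, it is NP-hard to distinguish systems of three-variable linear equations over $\mathbb F_2$ in which a $1-\epsilon$ fraction can be satisfied from those in which at most $2/3$ can.
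- **Raz [21].** If a two-prover game has value at most $1-\gamma$, its $\ell$-fold parallel repetition has value at most $2^{-\gamma'\ell}$. Here $\gamma'>0$ depends only on $\gamma$ and the number of labels.

**Lemma 10.** *For every integer $t\ge1$ there are $m=O(t)$ and $D$ with $t2^{m+1}\le D\le2^{O(t)}$ such that the following holds for every $\epsilon>0$. It is NP-hard to distinguish $D$-regular affine games of dimension $m$ and value at least $1-\epsilon$ from those of value less than $2^{-4t-1}$. The implied constants are absolute.*

**Proof.** Start from Håstad's systems with completeness error $\epsilon'$. Apply the expander replacement of Papadimitriou and Yannakakis [22]. That is, give each occurrence its own variable, and connect the occurrences of an original variable by equalities along a bounded-degree graph of edge expansion at least one. The least number of violated equations is unchanged, and the number of equations grows by an absolute constant factor. Each variable now occurs at most $d$ times, for an absolute constant $d\ge3$.

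Join each equation to its variables. Label an equation by one of its solutions and a variable by its value, and require consistency along edges. Both kinds of label can be parametrized affinely by $\mathbb F_2^2$, ignoring a coordinate when necessary. The least number of violated edges equals the least number of violated equations.

Make the graph $d$-regular by at most $d$ rounds of taking two copies, with sides interchanged, and joining the two copies of each node of degree less than $d$. Give all new edges the trivial constraint. The resulting affine game has value at least $1-\epsilon'$ in one case, and at most $1-\gamma$ in the other, for an absolute $\gamma>0$.

Repeat the game $\ell=O(t)$ times in parallel. The result is a $d^\ell$-regular affine game of dimension $m=2\ell$. Its value is at least $1-\ell\epsilon'$ or less than $2^{-4t-1}$, respectively. Choose $\epsilon'\le\epsilon/\ell$.

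Finally, replace every node by $t2^{m+1}$ copies and every edge by a complete bipartite graph with the same constraint. This preserves the value and gives the required degree. □

### 4.2. From Games to Clique Partitions

Let $A$ be the vector space of affine functions $\mathbb F_2^m\to\mathbb F_2$, and let $\mathbf 1$ be the constant function one. Thus $|A|=2^{m+1}$ and $D\ge t|A|$. Put $b=D|A|^4=2^{O(t)}$, and take a game from Lemma 10 with $\epsilon=1/b$.

For each edge $e=ww'$, define the linear space

$$\Lambda_e=\{(a,a')\in A\times A:\ a(\sigma)=a'(\sigma')\text{ for all }(\sigma,\sigma')\in P_e\}.$$

A *test on $e$* is a tuple $\tau=(e,x,y,x',y')$ with $x,y,x',y'\in A$ and

$$(x+y+\mathbf 1,\ x'+y')\in\Lambda_e .$$

Its *tail* and *head* at $w$ are $x$ and $y$. Its tail and head at $w'$ are $x'$ and $y'$.

Let $\mathcal C$ be the set of all tests, and let $\mathcal C_w$ be the set of tests on edges at $w$. Then $|\mathcal C_w|\le b$.

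Write $\tau\to\tau'$ if $\tau\ne\tau'$ and, for some $w$ with $\tau,\tau'\in\mathcal C_w$, the tail of $\tau$ at $w$ differs from the head of $\tau'$ at $w$. A *clique* is a set of tests in which $\tau\to\tau'$ for every ordered pair of distinct members. Let $\theta$ be the least number of cliques that partition $\mathcal C$.

**Lemma 11.** *One can compute in polynomial time pairs $(X_j,Y_j)$, $1\le j\le J$, of disjoint subsets of $\mathcal C$ such that the relation $\to$ equals $\bigcup_jX_j\times Y_j$. Each test lies in at most $g=O(t)$ of the sets $X_j$ and at most $g$ of the sets $Y_j$.*

**Proof.** Fix $w$, and choose independent uniformly random maps $h:A\to\{0,1\}$ and $h':\mathcal C_w\to\{0,1\}$. With tails and heads taken at $w$, let

$$
\begin{aligned}
X&=\{\tau\in\mathcal C_w:\ h'(\tau)=0,\ h(\mathrm{tail}(\tau))=0\},\\
Y&=\{\tau\in\mathcal C_w:\ h'(\tau)=1,\ h(\mathrm{head}(\tau))=1\}.
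\end{aligned}
$$

These sets are disjoint, and $X\times Y$ is contained in the relation $\to$. Each ordered pair related through $w$ lies in $X\times Y$ with probability $1/16$.

Take $r=\lceil32\ln b\rceil+1$ independent choices. Since $b^2e^{-r/16}<1$, some outcome covers all pairs related through $w$. Exhaustive search finds it, because $t$ is fixed. Each test belongs to two sets $\mathcal C_w$, so we may take $g=2r$. □

**Lemma 12.** *If the game has value at least $1-\epsilon$, then $\theta\le3|W|$.*

**Proof.** Fix a labeling of value at least $1-\epsilon$. For $w\in W$ and $i\in\mathbb F_2$, consider the tests in $\mathcal C_w$ whose tail and head at $w$ take the values $i$ and $i+1$ at $\sigma_w$. They form a clique.

A test on a satisfied edge has $(x+y)(\sigma_w)+(x'+y')(\sigma_{w'})=1$. Hence it belongs to one of these $2|W|$ cliques. There are at most $\epsilon|\mathcal E||A|^4=|W|/2$ other tests, and each can form its own clique. Subsets of cliques are cliques, so this cover yields a partition. □

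**Lemma 13.** *If $\theta\le t|W|/8$, then the game has value at least $2^{-4t-1}$.*

**Proof.** Fix an optimal partition. The edges of the tests in a clique $Q$ pairwise intersect. Since the game graph is simple and bipartite, these edges have a common end $w$. Assign $Q$ to $w$, and take tails and heads of its tests at $w$. Define $h_Q:A\to\{0,1\}$ to be zero exactly on the tails of tests in $Q$.

Say that $Q$ *spoils* $e$ if some test of $Q$ on $e$ has a head $y$ with $h_Q(y)=0$. Two tests of $Q$ on different edges can be related only through $w$, so the head of one is never the tail of the other. Consequently this $y$ is also a tail on $e$, and it is not a head on any other edge. Thus each $y\in A$ accounts for at most one spoiled edge, and $Q$ spoils at most $|A|$ edges.

The number of edges spoiled by some clique is therefore at most

$$t|W||A|/8\le D|W|/8=|\mathcal E|/4 .$$

At most $|W|/8$ nodes are assigned more than $t$ cliques, and they meet at most $|\mathcal E|/4$ edges. Call an edge *good* if it is not spoiled and each of its ends is assigned at most $t$ cliques. At least half of the edges are good.

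For each node $w$ with at most $t$ cliques, choose a set $S_w\subseteq A$ of density at least $2^{-t}$ on which all the corresponding $h_Q$ are constant. Let $\phi_w$ be its indicator function.

Let $e=ww'$ be good. No test on $e$ has both $x,y\in S_w$ and $x',y'\in S_{w'}$. Indeed, its clique $Q$ is assigned to $w$ or $w'$, and at that node $h_Q$ is zero on its tail and one on its head.

For a linear functional $\alpha:A\to\mathbb F_2$, put $\hat\phi_w(\alpha)=\mathbf E_x[\phi_w(x)(-1)^{\alpha(x)}]$. Averaging over uniform $(a,a')\in\Lambda_e$ and $x,x'\in A$ gives

$$
\begin{aligned}
0&=\mathbf E\bigl[\phi_w(x)\,\phi_w(x+a+\mathbf 1)\,\phi_{w'}(x')\,\phi_{w'}(x'+a')\bigr]\\
&=\sum_{(\alpha,\alpha')\in\Lambda_e^\perp}(-1)^{\alpha(\mathbf 1)}\,\hat\phi_w(\alpha)^2\,\hat\phi_{w'}(\alpha')^2 .
\end{aligned}
$$

The term $(\alpha,\alpha')=(0,0)$ is at least $2^{-4t}$, and all terms with $\alpha(\mathbf 1)=0$ are non-negative. Hence

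$$\sum_{\substack{(\alpha,\alpha')\in\Lambda_e^\perp\\ \alpha(\mathbf 1)=1}}\hat\phi_w(\alpha)^2\,\hat\phi_{w'}(\alpha')^2\ \ge\ 2^{-4t}. \tag{2}$$

Since $(\mathbf 1,\mathbf 1)\in\Lambda_e$, every pair in (2) also has $\alpha'(\mathbf 1)=1$. The functionals that take the value one at $\mathbf 1$ are exactly the evaluations $\alpha_\sigma:a\mapsto a(\sigma)$. Moreover, $(\alpha_\sigma,\alpha_{\sigma'})\in\Lambda_e^\perp$ means that $(\sigma,\sigma')$ satisfies every affine equation valid on $P_e$. This implies $(\sigma,\sigma')\in P_e$.

Label the nodes independently. When $S_w$ is defined, give $w$ the label $\sigma$ with probability at least $\hat\phi_w(\alpha_\sigma)^2$. This is possible because these numbers sum to at most one, by Parseval's identity. By (2), each good edge is satisfied with probability at least $2^{-4t}$. The expected fraction of satisfied edges is at least $2^{-4t-1}$. □

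### 4.3. From Clique Partitions to Biclique Covers

Take the rectangles of Lemma 11 and a prime $p$ with $J\le p\le2J$. Let $L$ and $R$ be two copies of $\mathcal C\times\mathbb F_p^2$. The graph $G$ has two kinds of edges.

- A *diagonal* edge joins the left and right copies of each $(\tau,z)$.
- For each $j\le J$ and each line $\ell\subseteq\mathbb F_p^2$ of direction $(1,j)$, all edges of the *auxiliary* biclique $(X_j\times\ell,\ Y_j\times\ell)$ are present. We omit those with an empty side.

**Lemma 14.** *The graph $G$ has a $(g+1,\ p^2(\theta+1))$-cover, and $bc(G)\ge p^2\theta$.*

**Proof.** There are at most $pJ\le p^2$ auxiliary bicliques, and each node lies in at most $g$ of them. For each clique $Q$ in an optimal partition and each point $z$, the pair $(Q\times\{z\},\,Q\times\{z\})$ is a biclique. These $p^2\theta$ bicliques cover all diagonal edges and use each node once. This proves the first claim.

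Suppose that a biclique contains the diagonal edges at two distinct pairs $(\tau,z)$ and $(\tau',z')$. Its two cross edges are auxiliary. So there are $j,j'$ with

$$(\tau,\tau')\in X_j\times Y_j,\qquad(\tau',\tau)\in X_{j'}\times Y_{j'},$$

such that $z-z'$ is a multiple of both $(1,j)$ and $(1,j')$.

If $z\ne z'$, then $j=j'$, which gives $\tau\in X_j\cap Y_j$, a contradiction. Hence $z=z'$, and both $\tau\to\tau'$ and $\tau'\to\tau$ hold.

The diagonal edges of any biclique thus lie over a single point $z$, and their tests form a clique. Each of the $p^2$ points needs at least $\theta$ bicliques. □

**Proof of Theorem 4.** By Lemma 11, there is an absolute constant $c_1$ with $g+1\le c_1t$. Given $f\ge c_1$, set $t=\lfloor f/c_1\rfloor$, so that $t\ge f/(2c_1)$. Construct $G$ as above, and put $k=4p^2|W|$. The construction takes polynomial time for fixed $f$, and $G$ is always $f$-local by Lemma 14.

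If the game has value at least $1-\epsilon$, then Lemmas 12 and 14 give an $(f,k)$-cover. If its value is less than $2^{-4t-1}$, then Lemmas 13 and 14 give

$$bc(G)>\frac{p^2t|W|}{8}=\frac{tk}{32}\ge\frac{fk}{64c_1}.$$

The theorem follows from Lemma 10. □

## 5. Conclusions

For graphs with an $(f,k)$-cover, we have obtained ratio $2$ when $f=2$ and ratio $O(f\log f)$ for every fixed $f$. We have also shown that a ratio linear in $f$ is unavoidable unless $P=NP$.

A factor $O(\log f)$ remains between the two general bounds. Our hardness result applies only to large $f$, and we do not know whether ratio $2$ is optimal for $f=2$. It would also be useful to obtain a constant ratio in time whose exponent does not depend on $f$.
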